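# On the Instability of Partially Mixed Play under Soft-Max Policy Gradient

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Soft-max policy gradient is a standard way of learning in games with finitely many actions. Bernasconi et al. showed that its two-population mean dynamics have no asymptotically stable closed set in the interior of the strategy space. This leaves out the *partially mixed* outcomes, in which some actions die out and the agents keep randomizing over the others. In this paper, we show that the dying actions destabilize the surviving ones. In every non-degenerate bimatrix game, almost no trajectory has its limit set in the relative interior of a proper face other than a vertex. The one case where we prove less is that of $3\times3$ faces of $4\times4$ games. Without exceptions on the size, almost every convergent trajectory ends at a strict Nash equilibrium. Furthermore, in generic bimatrix games, every closed Lyapunov stable set that touches the boundary contains a pure profile. The results on limit sets and on stability are both false for the replicator dynamics.

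## KEYWORDS

Evolutionary Game Theory; Policy Gradient; Multiagent Learning; Stability

## 1 INTRODUCTION

In multi-agent reinforcement learning, each agent adapts to an environment that changes because the other agents are learning too. Evolutionary game theory studies this process through its continuous-time mean dynamics. Many algorithms lead to the Replicator Dynamics (RD). Soft-max policy gradient leads to a different system [4, 6, 13], the Soft-max Policy Gradient Dynamics (SPGD). Convergence guarantees for the algorithm are available for a single agent [9] and, under additional conditions, in potential games [15].

In general games, the main tool is volume preservation. Ritzberger and Weibull [11] use it to exclude asymptotically stable sets of RD in the interior of the strategy space. Flokas et al. [5] prove that every asymptotically stable set of steep follow-the-regularized-leader dynamics contains a pure profile, and Abbadi et al. [2] relate such sets to the agents' preferences. The closest work to ours is by Bernasconi et al. [4], whose Theorem 5.7 states that no closed interior set is asymptotically stable for two-population SPGD.

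Failure of asymptotic stability still allows a set to be Lyapunov stable, or to attract many trajectories. For instance, in a zero-sum game with a unique, partially mixed equilibrium, RD discard the unused actions and remain in the relative interior of the equilibrium's face [10]. The known tools do not tell whether SPGD do the same. Neighborhoods of the boundary have infinite invariant volume. Saddle-avoidance results [8] require an unstable eigenvalue, which the equilibria of zero-sum games do not have.

**Original Contributions.** We extend [4, Theorem 5.7] from the interior to the boundary faces, and we replace asymptotic stability with weaker requirements.

- In non-degenerate bimatrix games, almost no trajectory settles on a partially mixed support (Theorem 4.5). This excludes points, cycles and chaotic sets alike. For $3\times3$ faces of $4\times4$ games, we only exclude convergence to any given compact set of zero volume. This is enough to conclude, for all sizes, that almost every convergent trajectory ends at a strict equilibrium (Corollary 4.6).
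- In generic bimatrix games of any size, a closed Lyapunov stable set either lies in the interior or contains a pure profile (Theorem 4.7).
- With any number of agents and arbitrary payoffs, an equilibrium is Lyapunov unstable whenever some agent both randomizes and has a strictly inferior action (Theorem 4.8).

The proofs rest on a quantitative volume argument. At times of order $T$, the trajectories that settle on a face are confined to a region of invariant volume $o(T)$. A set of escaping trajectories of positive measure needs a volume of order $T$.

## 2 PRELIMINARIES

**Game Theory.** A bimatrix game is given by $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times m}$. At a profile $(x,y)\in X=\Delta^m\times\Delta^n$, the payoff vectors of the agents are $u=Ay$ and $\tilde u=Bx$. Throughout, a tilde marks the second agent's counterpart of a quantity.

Two non-empty sets of actions $S,\tilde S$ define a *subgame* and a *face* $F$, consisting of the profiles supported in them. We write $F^\circ$ for the relative interior of $F$. The *vertices* are the pure profiles, and the *facets* are the faces obtained by deleting one action. A face is *partially mixed* if it is neither a vertex nor $X$.

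A game is *non-degenerate* if no strategy with support of size $k$ has more than $k$ pure best responses. Such a game has finitely many Nash equilibria (NEs). In each of them, the two supports have equal size and unused actions are strictly inferior [14]. A game is *totally non-degenerate* if all its subgames, including itself, are non-degenerate. This holds outside a closed null set of payoffs, since a tie among $k+1$ actions against a support of size $k$ makes a $(k+1)\times k$ payoff submatrix, completed by a column of ones, singular.

**Dynamical Systems.** Let $\phi_t$ be a flow on $X$. The set $\omega(z)$ of limit points of $\phi_t(z)$ as $t\to+\infty$ is compact, connected and invariant. The point $z$ is *recurrent* if $z\in\omega(z)$. An interior point is *escaping* if $\omega(z)\subset\partial X$.

A closed set $K$ is *Lyapunov stable* if, for every neighborhood $U$ of $K$, there is a neighborhood $V$ of $K$ with $\phi_t(V)\subset U$ for all $t\ge0$. It is *asymptotically stable* if, in addition, $\omega(z)\subset K$ for all $z$ near $K$.

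**Definition 2.1.** A point $z\in X^\circ$, or its trajectory, *settles* on the face $F$ if $\omega(z)\subset F^\circ$.

Equivalently, the probabilities of the actions of $F$ stay bounded away from zero, and all the others tend to zero. Null sets refer to Lebesgue measure on $X^\circ$. Along a trajectory, $O(\cdot)$ and $\asymp$ refer to $t\to\infty$, with constants that may depend on the trajectory.

## 3 SOFT-MAX POLICY GRADIENT MEAN DYNAMICS

Let $\Psi(x)=\operatorname{diag}(x)-xx^\top$. The two-population SPGD of [4, Equation (14)] are

$$\dot x=\Psi(x)^2u,\qquad \dot y=\Psi(y)^2\tilde u, \tag{1}$$

where learning rates and temperatures are absorbed into the payoffs. With more agents, each one follows the same equation with her own payoff vector. The relative interior of every face is invariant, and the flow on a face is that of SPGD in the corresponding subgame.

For a fully mixed $x$, define

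$$G=\Big(\prod_{k=1}^m x_k\Big)^{1/m},\qquad \theta_k=\log\frac{x_k}{G},\qquad w_k=e^{-\theta_k},\qquad p_k=x_k(u_k-x^\top u).$$

The centered logits $\theta$ range over the hyperplane $\sum_k\theta_k=0$, and

$$x_k=\frac{G}{w_k},\qquad \prod_kw_k=1,\qquad \frac1G=\sum_k\frac1{w_k}. \tag{2}$$

The variables $e^{-\theta_k}$ are used for a single agent by Barzdukas et al. [3]. They suit games because their differences grow linearly in the payoffs, up to the factor $G$. All proofs are in the Appendix.

**Lemma 3.1.** *Along every interior trajectory,*

$$\dot\theta=p,\qquad \frac{d}{dt}\log G=-x^\top p,\qquad \dot w_k=G\,(x^\top u-u_k). \tag{3}$$

*Moreover, $\sigma(t):=\int_0^tG\,dt'$ tends to infinity.*

We need the exact form of the invariant volume.

**Lemma 3.2.** *SPGD preserve the measure $d\mu=G^{-2}\tilde G^{-2}\,d\theta\,d\tilde\theta$ on $X^\circ$. The same holds for any number of agents, with one factor $G^{-2}d\theta$ per agent.*

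The existence of an invariant volume is stated in [4, Lemma 5.6]. The density proposed there corresponds to $d\theta\,d\tilde\theta$, for which the divergence is $-2x^\top p-2y^\top\tilde p$ and does not vanish in general. Lemma 3.2 confirms that statement with a corrected density.

The next lemma replaces the usual contraction argument. It adapts a standard estimate for wandering sets (see [1] for background).

**Lemma 3.3.** *Let $E$ be a set of escaping points. Suppose that, for every $\varepsilon>0$, there are Borel sets $D_T\subset X^\circ$, $T\in\mathbb N$, such that:*

1. *$\limsup_T\mu(D_T)/T\le\varepsilon$;*
2. *for every $z\in E$ and all sufficiently large $T$, the forward trajectory of $z$ spends time at least $T/2$ in $D_T$.*

*Then $E$ is null.*

## 4 MULTI-AGENT PROBLEM ANALYSIS

We first study two populations, then move to an arbitrary number of agents, and finally compare SPGD with RD.

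### 4.1 Two-Population Games

**Settling on a Face.** In Lemmas 4.1–4.4, the game is non-degenerate and we fix a trajectory that settles on the face $F$ with action sets $S,\tilde S$. The first step is a weighted version of the classical time-average argument for RD [7].

**Lemma 4.1.** *We have $|S|=|\tilde S|=:s$, and $F^\circ$ contains exactly one NE $(x^*,y^*)$ of the game. If the trajectory converges, this NE is its limit. For each $k\notin S$, there are $g_k>0$ and $c^k\in\mathbb R^S$, depending only on $A$ and $F$, such that*

$$\sum_{j\in S}c^k_j=1,\qquad A_{kl}=\sum_{j\in S}c^k_jA_{jl}-g_k\quad\text{for all }l\in\tilde S. \tag{4}$$

Let $r=m-s$ and $\tilde r=n-s$ count the dying actions, and set $\beta=r/m$ and $\tilde\beta=\tilde r/n$. The exponents governing the approach to the face do not depend on the payoffs.

**Lemma 4.2.** *We have $G\asymp t^{-\beta}$ and, for all $k,k'\notin S$,*

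$$w_k\asymp t^{1-\beta},\qquad x_k\asymp\frac1t,\qquad \frac{w_k}{g_k}-\frac{w_{k'}}{g_{k'}}=O(1).$$

*The same holds for the second agent.*

Thus the coordinates of the dying actions stay within bounded distance of a ray, however irregular the motion along the face may be.

To measure the resulting region, fix $j_0\in S$ and $l_0\in\tilde S$. Let $\chi\in\mathbb R^{2s-2}$ collect the numbers $\log(x_j/x_{j_0})$ for $j\in S\setminus\{j_0\}$ and $\log(y_l/y_{l_0})$ for $l\in\tilde S\setminus\{l_0\}$. Let $\chi^*$ be its value at $(x^*,y^*)$. For $M,T\ge1$ and a Borel set $Z$, let $D(M,T,Z)$ be the set of interior profiles with $\chi\in Z$ that satisfy

$$G\ge\frac{T^{-\beta}}M,\qquad \frac{T^{1-\beta}}M\le w_k\le MT^{1-\beta},\qquad \Big|\frac{w_k}{g_k}-\frac{w_{k'}}{g_{k'}}\Big|\le M\qquad(k,k'\notin S) \tag{5}$$

and the same conditions for the second agent.

**Lemma 4.3.** *Let $e=1-(s-1)\beta$ if $r\ge1$ and $e=0$ if $r=0$, and define $\tilde e$ likewise. Then*

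$$\mu\big(D(M,T,Z)\big)\le C_M\operatorname{Leb}(Z)\,T^{e+\tilde e},$$

*where $C_M$ does not depend on $T$ or $Z$.*

For $s=2$ this bound is not always sufficient. We complement it by first-order averaging [12].

**Lemma 4.4.** *If $s=2$ and $r,\tilde r\ge1$, then $\sup_{T\ge1}\int_T^{2T}\|\chi(t)-\chi^*\|^2dt<\infty$.*

**Volume and Convergence.** We can now state the main result. Parts (i) and (ii) follow classical lines and complete the picture. The new content is in parts (iii) and (iv).

**Theorem 4.5.** *Let $F$ be a face of a non-degenerate bimatrix game.*

*(i) If $F$ is a vertex, some point settles on $F$ if and only if $F$ is a strict NE. In that case, $F$ is asymptotically stable.*

*(ii) If $F=X$, almost every point that settles on $F$ is recurrent. This part also holds in degenerate games.*

*(iii) If $F$ is partially mixed and $(m,n,|S|,|\tilde S|)\ne(4,4,3,3)$, the points that settle on $F$ form a null set.*

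*(iv) If $(m,n,|S|,|\tilde S|)=(4,4,3,3)$, the set $\{z\in X^\circ:\omega(z)\subset K\}$ is null for every compact $K\subset F^\circ$ of zero four-dimensional volume.*

By part (ii), almost every point attracted by a closed set $K\subset X^\circ$ already belongs to $K$, which recovers [4, Theorem 5.7].

A trajectory that settles on no face has an action whose probability satisfies $\liminf=0<\limsup$. Hence, if $(m,n)\ne(4,4)$, almost every trajectory does one of three things: it converges to a strict NE, it is recurrent in a compact subset of the interior, or it nearly abandons and then revives some action infinitely often. If all NEs are partially mixed, Lemma 4.1 leaves only the third possibility.

For last-iterate convergence, no size has to be excluded.

**Corollary 4.6.** *In every non-degenerate bimatrix game, almost every trajectory either converges to a strict NE, or converges neither to a point nor to the set of NEs. The convergent trajectories have positive measure if and only if the game has a pure NE.*

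**Stable Sets.** The next result concerns sets that may spread over many faces. Its proof combines Theorem 4.5 with an induction over faces, in the spirit of [5, Theorem 3]. Unlike that theorem, it does not assume that the set attracts anything.

**Theorem 4.7.** *In a totally non-degenerate bimatrix game, let $K$ be a non-empty, closed, Lyapunov stable set. Then $K$ contains a pure profile or $K\subset X^\circ$. The latter is possible only if $m=n$ and the game has a fully mixed NE.*

### 4.2 Games with Any Number of Populations

For single profiles, we need no assumption on the number of agents or on the payoffs.

**Theorem 4.8.** *Let $z^*$ be a profile of a finite game. Suppose that, at $z^*$, some agent plays at least two actions with positive probability and has an unused action whose payoff is strictly below her expected payoff. Then $z^*$ is not Lyapunov stable for SPGD.*

In particular, every partially mixed NE of a non-degenerate bimatrix game is Lyapunov unstable.

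### 4.3 Comparing SPGD and RD near the Boundary

Consider a non-degenerate zero-sum game, $B=-A^\top$, whose NE $(x^*,y^*)$ is partially mixed. Under RD, that is, $\dot x=\Psi(x)u$ and $\dot y=\Psi(y)\tilde u$, we have

$$\frac d{dt}\big[\mathrm{KL}(x^*\|x)+\mathrm{KL}(y^*\|y)\big]=x^\top Ay^*-x^{*\top}Ay\le0.$$

So the NE is Lyapunov stable, and *every* interior trajectory settles on its face [10, Theorem 4.3]. Theorems 4.5(iii), 4.7 and 4.8 therefore all fail for RD.

As an example, take Matching Pennies with an additional dominated action:

$$A=\begin{pmatrix}1&-1\\-1&1\\-2&-3\end{pmatrix},\qquad B=-A^\top.$$

Without the third row, SPGD conserve $1/(x_1x_2)+1/(y_1y_2)$, so the NE is Lyapunov stable. In particular, the second alternative of Theorem 4.7 does occur.

With the third row, (3) gives $\frac d{dt}(w_3-w_1)\ge2G$, so $x_3\le1/w_3\to0$. By Theorem 4.5(iii), almost every limit set meets the boundary of the Matching Pennies face. Being closed and invariant, it then contains a vertex. Thus one dominated action drives almost every trajectory arbitrarily close to a pure profile, however near the NE it starts.

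Finally, non-degeneracy cannot be dropped from Theorem 4.5. If $m,n\ge2$, $B=0$, and the first agent has a strictly dominant action, then $y$ is constant and every interior trajectory converges to a partially mixed NE.

## 5 CONCLUSIONS AND FUTURE WORKS

Under SPGD, discarded actions vanish at rate $1/t$, which is slow enough to destabilize the play on the remaining ones. Consequently, partially mixed outcomes that are stable under RD are unstable under SPGD and are almost never reached.

We did not determine whether Theorem 4.5(iii) holds for $3\times3$ faces of $4\times4$ games, where our volume bound is exactly of order $T$. Other open directions are the extension of Theorem 4.5 to more than two agents, where (4) is no longer available, and the discrete-time algorithm.

## A APPENDIX: OMITTED PROOFS FROM SECTION 3

### A.1 Proof of Lemma 3.1

Equation (1) reads $\frac d{dt}\log x_k=p_k-x^\top p$. Since $\sum_kp_k=0$, averaging over $k$ gives $\frac d{dt}\log G=-x^\top p$. Hence $\dot\theta_k=p_k$ and $\dot w_k=-w_kp_k=G(x^\top u-u_k)$.

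If $\sigma$ were bounded, all the $w_k$ would be bounded above by (3). They would then be bounded away from zero, since their product is one. By (2), $G$ would be bounded away from zero, contradicting the boundedness of $\sigma$. □

### A.2 Proof of Lemma 3.2

Regard $p$ as a function of $\theta\in\mathbb R^m$ through the soft-max map. The vector $u$ does not depend on the agent's own logits, so $\partial(x^\top u)/\partial\theta_k=p_k$ and

$$\frac{\partial p_k}{\partial\theta_k}=(1-x_k)p_k-x_kp_k.$$

The sum over $k$ is $-2x^\top p$. Since $p$ is invariant under translations along $\mathbf 1$, this is also its divergence on the hyperplane $\sum_k\theta_k=0$. By (3), it equals $\frac d{dt}\log G^2$.

By Liouville's formula, the Jacobian determinant of $\phi_t$ in logit coordinates is the product over the agents of $G(t)^2/G(0)^2$. This is the invariance of $\mu$. □

### A.3 Proof of Lemma 3.3

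Let $C$ range over a countable compact exhaustion of $X^\circ$ and $L$ over the positive integers. The Borel sets

$$W=\{z\in C:\phi_t(z)\notin C\text{ for all }t\ge L\}$$

cover the escaping points. It suffices to show that $E\cap W$ is null for each of them.

The set of times at which an orbit lies in $W$ has diameter at most $L$. Let $\tau_T(z)$ be the time spent in $D_T$ by the forward trajectory of $z$. By Tonelli's theorem and Lemma 3.2,

$$\int_W\tau_T\,d\mu=\int_{D_T}\int_0^\infty\mathbf 1_W(\phi_{-t}(z))\,dt\,d\mu(z)\le L\,\mu(D_T).$$

By Fatou's lemma, the set $\{z\in W:\liminf_T\tau_T(z)/T\ge1/2\}$ has $\mu$-measure at most $2L\varepsilon$. It contains $E\cap W$, and $\varepsilon$ is arbitrary. Finally, $\mu$ and Lebesgue measure have the same null sets. □

## B OMITTED PROOFS FROM SECTION 4

### B.1 Proof of Lemma 4.1

Let $\bar y(t)=\sigma(t)^{-1}\int_0^tG\,y\,dt'$. Integrating (3) gives, for all $j,k$,

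$$(A\bar y(t))_j-(A\bar y(t))_k=\frac{w_k(t)-w_j(t)-w_k(0)+w_j(0)}{\sigma(t)}. \tag{6}$$

Let $y^*$ be a limit point of $\bar y$. Since $\sigma\to\infty$ and the trajectory settles on $F$, the support of $y^*$ is exactly $\tilde S$. For $j\in S$, the variable $w_j\le1/x_j$ is bounded, while $w_k>0$ for all $k$. By (6), every action in $S$ is a best response to $y^*$.

Non-degeneracy gives $|S|\le|\tilde S|$. The symmetric argument yields $x^*$ and the reverse inequality. Hence $(x^*,y^*)$ is a NE in $F^\circ$, and its pure best responses are exactly $S$ and $\tilde S$.

Next, we show that

$$N=\begin{pmatrix}A_{S\tilde S}&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}$$

is invertible. Otherwise, there is $d\ne0$, supported in $\tilde S$, such that $\mathbf 1^\top d=0$ and $Ad$ is constant on $S$. Take the largest $\lambda\ge0$ such that $y^*+\lambda d$ is a strategy against which all actions in $S$ are best responses. At this value, either the support has shrunk or a further best response has appeared. Both contradict non-degeneracy.

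Thus $y^*$ is the only strategy supported in $\tilde S$ against which all actions in $S$ tie. The same holds for $x^*$, which proves uniqueness. If $y(t)$ converges, then $\bar y(t)$ has the same limit, which is therefore $y^*$, and likewise for $x(t)$.

Finally, (4) is a linear system for $(c^k,-g_k)$ with matrix $N^\top$, so it has a unique solution. Multiplying by $y^*_l$ and summing over $l$ gives $g_k=\max_j(Ay^*)_j-(Ay^*)_k>0$. □

### B.2 Proof of Lemma 4.2

If $r=0$, then $G\asymp1$ and there is nothing else to prove. Let $r\ge1$. Set $\tilde\epsilon=\sum_{l\notin\tilde S}y_l$, which tends to zero, and $\ell_k=w_k-\sum_{j\in S}c^k_jw_j$ for $k\notin S$. By (3) and (4),

$$\dot\ell_k=G\Big(\sum_{j\in S}c^k_ju_j-u_k\Big)=G\,\big(g_k+O(\tilde\epsilon)\big). \tag{7}$$

For $j\in S$, we have $w_j\asymp G\le1$. Hence $w_k=\ell_k+O(1)$, and (7) gives $w_k/\sigma\to g_k$.

The identity $\prod_kw_k=1$ now yields $G^s\sigma^r\asymp1$. Since $G=\dot\sigma$, this means $\frac d{dt}\sigma^{m/s}\asymp1$. Therefore

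$$\sigma\asymp t^{s/m}=t^{1-\beta},\qquad G\asymp t^{-\beta},\qquad x_k=G/w_k\asymp1/t.$$

The same argument for the second agent gives $\tilde\epsilon=O(1/t)$, which is trivially true if $\tilde r=0$. As $\beta>0$, the function $G\tilde\epsilon$ is integrable. Integrating (7) again gives $w_k=g_k\sigma+O(1)$, which proves the last claim. □

### B.3 Proof of Lemma 4.3

The differences $\theta_j-\theta_{j_0}$ for $j\in S\setminus\{j_0\}$, together with the $\theta_k$ for $k\notin S$, are linear coordinates on the hyperplane of centered logits. Up to a constant factor,

$$d\mu=d\chi\cdot G^{-2}\prod_{k\notin S}\frac{dw_k}{w_k}\cdot\tilde G^{-2}\prod_{l\notin\tilde S}\frac{d\tilde w_l}{\tilde w_l}. \tag{8}$$

If $r=0$, the first agent contributes a factor of at most $M^2$.

If $r\ge1$, by (5) one of the $w_k$ ranges over an interval of length at most $MT^{1-\beta}$. Given its value, each of the others ranges over an interval of length $O(M)$. Using also the lower bounds in (5), the contribution is at most a constant depending on $M$ times

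$$T^{2\beta}\cdot T^{-r(1-\beta)}\cdot T^{1-\beta}=T^{1-(s-1)\beta},$$

because $r(1-\beta)=s\beta$. The second agent is treated in the same way. □

### B.4 Proof of Lemma 4.4

**Coordinates.** Let $S=\tilde S=\{1,2\}$. The indices $k,l\ge3$ denote dying actions. Define

$$\delta=\sqrt{w_1w_2},\qquad a=\frac{w_2-w_1}{\delta}=2\sinh\Big(\frac12\log\frac{x_1}{x_2}\Big),\qquad h=\frac G\delta,\qquad q_k=\frac\delta{w_k}.$$

Let $b$ be the second agent's counterpart of $a$, and let $a^*,b^*$ be their values at the NE. Both $a$ and $b$ are bounded along the trajectory. It therefore suffices to prove the claim for $d^2=(a-a^*)^2+(b-b^*)^2$ in place of $\|\chi-\chi^*\|^2$.

Put $\gamma(a)=(a^2+4)^{-1/2}$. By (2),

$$x_k=hq_k,\qquad \frac1h=\frac1{\gamma(a)}+\sum_kq_k. \tag{9}$$

Call a function $\kappa(t)$ *slow* if $\kappa=O(1/t)$ and $\dot\kappa=O(t^{-2})$. Since $h=\sqrt{x_1x_2}\asymp1$, Lemma 4.2 gives $q_k\asymp1/t$. Moreover, $\dot\delta/\delta=\frac12\sum_{k\ge3}p_k=O(1/t)$, so $\dot q_k/q_k=\dot\delta/\delta+p_k=O(1/t)$. Thus the $q_k$ are slow, and so are the $\tilde q_l$.

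By (3), $\dot a=h(u_1-u_2)-a\dot\delta/\delta$. Dividing by $h$ and using (9), we obtain the exact identity

$$\frac{\dot a}{\gamma(a)}=u_1-u_2+\frac a2\sum_kq_k(x^\top u-u_k)-\dot a\sum_kq_k. \tag{10}$$

**Expansion.** Let $\xi(a)$ be the strategy supported on $\{1,2\}$ with $\xi_1(a)=\frac12(1+a\gamma(a))$. It equals $x$ conditioned on $\{1,2\}$, and $\xi_1'>0$. Define

$$f(b)=(A\xi(b))_1-(A\xi(b))_2,\qquad \tilde f(a)=(B\xi(a))_1-(B\xi(a))_2.$$

Then $f(b^*)=\tilde f(a^*)=0$. The derivatives $f'$ and $\tilde f'$ never vanish, because the matrix $N$ of Section B.1 and its counterpart are invertible.

Since $y_l=\gamma(b)\tilde q_l+O(t^{-2})$, we have

$$u_1-u_2=f(b)+\sum_l\tilde q_l\varphi_l(b)+O(t^{-2}),\qquad \varphi_l(b)=\gamma(b)\big(A_{1l}-A_{2l}-f(b)\big).$$

By (4),

$$x^\top u-u_k=g_k+(\xi_1(a)-c^k_1)f(b)+O(1/t).$$

To first order, (10) and its counterpart give

$$\dot a=\gamma(a)f(b)+O(1/t),\qquad \dot b=\gamma(b)\tilde f(a)+O(1/t). \tag{11}$$

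Substituting the last three displays into (10) yields

$$\frac{\dot a}{\gamma(a)}=f(b)+\rho\,(a-a^*)+\rho a^*+\sum_l\tilde q_l\varphi_l(b)+\sum_kq_k\psi_k(a)f(b)+O(t^{-2}), \tag{12}$$

where $\psi_k(a)=\frac a2(\xi_1(a)-c^k_1)-\gamma(a)$ and $\rho=\frac12\sum_kg_kq_k$. The function $\rho$ is slow and positive, with $\rho\asymp1/t$. The same holds for $\tilde\rho$.

Below, $c$ and $C$ denote positive constants, and $t$ is large.

**Case 1: $f'$ and $\tilde f'$ have the same sign.** Let $Q=\pm(a-a^*)(b-b^*)$, with that sign. By (11), $\dot Q\ge c\,d^2-C/t$. Since $Q$ is bounded, integrating over $[T,2T]$ proves the claim.

**Case 2: $f'$ and $\tilde f'$ have opposite signs.** Exchanging the agents if necessary, assume $\tilde f'>0>f'$. Call a function of time *negligible* if it equals $\dot R+O(t^{-2})$ for some $R=O(1/t)$. If $\kappa$ is slow and $\varphi$ is smooth, (11) gives

$$\frac d{dt}\Big[\kappa\int_0^a\frac\varphi\gamma\Big]=\kappa\,\varphi(a)f(b)+O(t^{-2}).$$

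So $\kappa\varphi(a)f(b)$ is negligible and, symmetrically, so is $\kappa\varphi(b)\tilde f(a)$.

After multiplying (12) by $\tilde f(a)$, all the terms on the right except the first two are therefore negligible. The same happens when the counterpart of (12) is multiplied by $f(b)$. Define

$$H=\int_{a^*}^a\frac{\tilde f}\gamma-\int_{b^*}^b\frac f\gamma.$$

On bounded sets, $H$ lies between two positive multiples of $d^2$. In $\dot H$, the two terms $\tilde f(a)f(b)$ cancel. For some $R=O(1/t)$, we are left with

$$\dot H=\rho\,(a-a^*)\tilde f(a)-\tilde\rho\,(b-b^*)f(b)+\dot R+O(t^{-2})\ \ge\ \frac ct H+\dot R-\frac C{t^2}.$$

For a sufficiently large constant $C'$, the function $\hat H=H-R-C'/t$ then satisfies $\frac d{dt}\hat H\ge c\hat H/t$. So $t^{-c}\hat H$ is non-decreasing. It tends to zero, because $\hat H$ is bounded. Hence $\hat H\le0$, which gives $d^2=O(1/t)$ and proves the claim. □

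### B.5 Proof of Theorem 4.5

**Part (i).** Necessity is Lemma 4.1 with $s=1$, since pure NEs of non-degenerate games are strict.

Conversely, let $(j,l)$ be a strict NE. Near it, $p_k\le-cx_k$ for all $k\ne j$ and some $c>0$, so $p_j\ge c(1-x_j)$. Hence

$$\dot x_j=x_j(p_j-x^\top p)\ge c\,x_j(1-x_j)^2.$$

The same holds for $y_l$, and asymptotic stability follows.

**Part (ii).** For a compact $C\subset X^\circ$, let $E_C$ be the set of points whose forward trajectory stays in $C$. This set is compact, has finite $\mu$-measure, and is mapped into itself by the injective, measure-preserving map $\phi_1$. By the Poincaré recurrence theorem, almost every point of $E_C$ is recurrent. Countably many such sets cover the points that settle on $X$.

**Parts (iii) and (iv).** We may assume that some point settles on $F$. By Lemma 4.1, $|S|=|\tilde S|=s$, and $s\ge2$ because $F$ is not a vertex. Every point that settles on $F$ is escaping.

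By Lemma 4.2, for each such point there is an integer $M$ such that, for all large $T$,

$$\phi_t(z)\in D\big(M,T,\{\|\chi\|\le M\}\big)\quad\text{for all }t\in[T,2T].$$

When Lemma 4.4 applies, we also require $M$ to bound the supremum appearing there. Since there are countably many values of $M$, it suffices to fix one and apply Lemma 3.3 to the corresponding points.

*Case 1: exactly one of $r,\tilde r$ is positive.* Then $e+\tilde e<1$. By Lemma 4.3, the sets $D_T=D(M,T,\{\|\chi\|\le M\})$ have measure $o(T)$, so Lemma 3.3 applies.

In the remaining cases $r,\tilde r\ge1$. Then $\beta,\tilde\beta\ge1/(s+1)$, and

$$e+\tilde e=2-(s-1)(\beta+\tilde\beta)\le\frac4{s+1}, \tag{13}$$

with equality only if $r=\tilde r=1$.

*Case 2: $s\ge4$, or $s=3$ and $(r,\tilde r)\ne(1,1)$.* By (13), $e+\tilde e<1$, and we conclude as in Case 1.

*Case 3: $s=2$.* Let $Z_T$ be the disk $\|\chi-\chi^*\|^2\le2M/T$. By Lemma 4.4 and Markov's inequality, for large $T$ the trajectory lies in $D_T=D(M,T,Z_T)$ during at least half of $[T,2T]$. By Lemma 4.3 and (13), $\mu(D_T)=O(T^{-1}T^{4/3})=o(T)$. Lemma 3.3 applies, and this completes part (iii).

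*Case 4: $s=3$ and $r=\tilde r=1$.* This is the setting of part (iv), and $e+\tilde e=1$. The map $\chi$ is continuous near $F^\circ$ and restricts to a diffeomorphism from $F^\circ$ onto $\mathbb R^4$. Thus $\chi(K)$ is compact and null. Given $\varepsilon>0$, choose an open $Z\supset\chi(K)$ with $C_M\operatorname{Leb}(Z)\le\varepsilon$. If $\omega(z)\subset K$, then $\chi(t)\in Z$ for all large $t$. Lemma 3.3 applies with $D_T=D(M,T,Z)$. □

### B.6 Proof of Corollary 4.6

We may assume that $X$ is not a single point. A convergent trajectory settles on the face whose relative interior contains its limit. By Lemma 4.1, the limit is one of the finitely many NEs.

Each partially mixed NE attracts a null set, by Theorem 4.5(iii) and (iv). A convergent recurrent point equals its limit, so a fully mixed NE attracts a null set by part (ii). The remaining NEs are strict, and they attract open sets by part (i).

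Finally, limit sets are connected, so a trajectory that converges to the finite set of NEs converges to one of them. □

### B.7 Proof of Theorem 4.7

**Stability passes to faces.** If $K$ is Lyapunov stable and $F$ is a face, then $K\cap F$ is Lyapunov stable for the flow on $F$. Indeed, if $U_F\supset K\cap F$ is open in $F$, then $U_F\cup(X\setminus F)$ is an open neighborhood of $K$, and $F$ is invariant.

**If $m\neq n$, every interior point is escaping.** Let $m>n$, and suppose that $\phi_{t_i}(z)$ converges to an interior point for some $t_i\to\infty$. Then $w(t_i)$ is bounded. Identity (6) holds for every interior trajectory, so all $m$ actions are best responses to any limit point of $\bar y(t_i)$. This contradicts non-degeneracy.

**Induction.** We prove the following by induction on $m+n$: a closed Lyapunov stable set $K$ without vertices lies in $X^\circ$, and is empty if $m\ne n$. The case $m=n=1$ is trivial.

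By the induction hypothesis, $K\cap F\subset F^\circ$ for every facet $F$, and $K\cap F=\emptyset$ if the subgame of $F$ is not square. If $m=n$, no facet is square, so $K\subset X^\circ$.

Let $m\ne n$, and suppose $K\ne\emptyset$. Choose a compact neighborhood $U$ of $K$ that avoids the vertices and the relative boundaries of all facets. Then $U\cap\partial X$ is the disjoint union, over the facets $F$, of the compact sets $U\cap F\subset F^\circ$.

By stability, there is a non-empty open set of interior points whose trajectories remain in $U$. These points are escaping, and their limit sets are connected. Each of them therefore settles on a facet that is not a vertex. Since $m\ne n$, Theorem 4.5(iii) shows that they form a null set, a contradiction. This completes the induction.

Finally, a non-empty closed Lyapunov stable set $K\subset X^\circ$ is forward invariant, so its points settle on $X$. Lemma 4.1 then provides a fully mixed NE. □

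### B.8 Proof of Theorem 4.8

Suppose that $z^*$ is Lyapunov stable. Let $x$ be the strategy of the agent in the statement, and let $k$ be her inferior unused action. As in Section B.7, stability passes to the face spanned by the supports of $z^*$ together with $k$, and we work in this subgame. The agent now has $m\ge3$ actions, and $x_k$ is the only probability that vanishes at $z^*$.

Choose $c>0$ and a neighborhood $U$ of $z^*$ on which $x^\top u-u_k\ge c$ and all probabilities other than $x_k$ are at least $c$. By stability, there is a non-empty open set $E$ of interior points whose trajectories remain in $U$.

Along these trajectories, $\dot w_k\asymp G$ and $w_j\asymp G$ for $j\ne k$, with constants depending only on $U$. By (2), $G^{m-1}w_k\asymp1$, and so $\frac d{dt}w_k^{m/(m-1)}\asymp1$. Therefore

$$w_k\asymp t^{1-1/m},\qquad G\asymp t^{-1/m},\qquad x_k\to0.$$

In particular, the points of $E$ are escaping. For a fixed $M$ and all large $T$, each of their trajectories spends the interval $[T,2T]$ in

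$$D_T=\big\{z\in U\cap X^\circ:\ G\ge T^{-1/m}/M,\ \ T^{1-1/m}/M\le w_k\le MT^{1-1/m}\big\}.$$

On $D_T$, the log-ratios of this agent's other probabilities are bounded, as are the logits of all other agents. The coordinate $\theta_k$ ranges over an interval of length $2\log M$. Using the same coordinates as in (8), we get $\mu(D_T)=O(T^{2/m})=o(T)$. By Lemma 3.3, the open set $E$ is null, a contradiction. □
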